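# Nonconvex Iteratively Reweighted Least Squares Can Need Exponentially Many Iterations Despite Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koshelev and Lefkimmiatis reconstruct images by Iteratively Reweighted Least Squares (IRLS) under learned, smoothed $\ell_p^p$ analysis priors. Their convergence rate and their implicit backpropagation both depend on the smallest eigenvalue of the Hessian at the limit. Since the measurements contain Gaussian noise, one might expect that this eigenvalue is rarely very small. We show that this fails for every $0<p<1$. For every unit-norm degradation operator on $n$ pixels, with $n$ large, we construct a prior and an image described by polynomially many, polynomially bounded parameters. With high probability over the noise, IRLS started near the true image converges to a strict local minimizer whose smallest normalized Hessian eigenvalue is at most $n^{-n}$. Its first $n^n$ iterates all stay $n$ noise standard deviations away from every stationary point, and the backward pass amplifies the error by $n^n$. The prior makes IRLS compute the digits of one component of the noise and subtract them. For well-conditioned injective operators we give a matching upper bound: among instances of size $P$, with $P$ at least a fixed power of $n$, the worst typical iteration count is $P^{\Theta(n)}$. Our filters are hand-designed linear functionals, not trained convolution kernels.

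**Index Terms:** IRLS, $\ell_p$ quasi-norms, Lower Bounds, Smoothed Analysis, Majorization-Minimization, Implicit Differentiation

## I. Introduction

Variational methods recover an image from degraded measurements by minimizing the sum of a data-fidelity term and a regularizer. Analysis-based regularizers penalize the responses of a bank of filters, and nonconvex penalties such as $\ell_p^p$ with $p<1$ are often chosen because they promote sparsity more strongly than the $\ell_1$ norm. IRLS reduces the minimization to a sequence of linear systems. Koshelev and Lefkimmiatis [1], [2] treat this sequence as a recurrent network and learn its filters, weights and exponent by differentiating through the limit.

The guarantee behind their approach is [1, Prop. 1]. Near a local minimizer with positive definite Hessian, it gives linear convergence with a factor of at most $1-\lambda_{\min}/M$. Here $\lambda_{\min}$ is the smallest eigenvalue of the normalized Hessian, and $M$ is polynomially bounded in the parameters. The backward pass inverts the same Hessian. To turn the guarantee into a complexity bound, one therefore needs a lower bound on $\lambda_{\min}$ at the minimizer that IRLS actually finds.

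Quantitative results on IRLS mostly assume convexity or a recovery condition. They include local rates under a null space property [3], a sublinear rate for smoothed convex problems [4], and global linear rates for basis pursuit and nuclear norm minimization under null space properties [5], [6]. The negative examples in [6], [7] use specially chosen data or starting points. In imaging, however, the data are random, and the noise tilts the objective by a random linear function. A generic tilt removes degeneracy [8], and in any fixed dimension it does so with a polynomial margin [9]. Smoothed analysis [10] suggests that this might persist in high dimension. Indeed, random perturbations are known to improve the complexity of gradient descent on some function classes [11].

The closest negative results concern other settings. Du et al. [12] construct a fixed function on which randomly initialized gradient descent spends exponential time near saddle points. There the start is random but the objective is not. Huang and Sellke [13] show that broad classes of algorithms fail to find local optima of spin glasses with a constant stability margin. We know of no earlier example in which IRLS, or gradient descent, selects an exponentially degenerate minimizer for most values of a random tilt of inverse-polynomial size.

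In this work we construct such an example within the priors of [1]. **(1)** For every $0<p<1$ and every unit-norm degradation operator, we give an instance of polynomial size on which the local rate, the iteration count and the backward pass are all exponentially bad, with high probability over the noise and from every start near the true image. **(2)** For well-conditioned injective operators, we show that the exponent is optimal up to a constant factor. **(3)** We show that bias-free $\ell_p^p$ terms with positive weights can imitate terms with negative weights to exponential accuracy, given one bright reference coordinate.

Programming an energy-decreasing system goes back to the analog-to-digital converter of Tank and Hopfield [14] and the exponential transients of Šíma and Orponen [15]. Cancelling an unknown offset by successive approximation is standard in electronics. Our task is to do this with the potentials and the iteration of [1], when every component of the converter may itself be noisy.

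## II. Problem Formulation and Main Results

We observe $y=Ax^{\rm gt}+\mathbf n$, where $x^{\rm gt}\in\mathbb R^n$, $\|A\|=1$, and $\mathbf n$ has independent $\mathcal N(0,\sigma^2)$ entries. Norms are Euclidean or spectral unless marked otherwise.

### A. Sparse Analysis-Based Priors and Their Size

Listing the filters individually, the sparse objective of [1] is

$$\mathcal J(x)=\frac1{2\sigma^2}\|y-Ax\|^2+\sum_{i=1}^{\ell}w_i\big((g_i^{\mathsf T}x)^2+\gamma\big)^{p/2},\qquad w_i\ge0,\ \gamma>0. \tag{1}$$

This is also their low-rank objective with $1\times1$ feature matrices. We write $F=\sigma^2\mathcal J$ and call $H=\nabla^2F$ the normalized Hessian.

An instance has *size at most* $P$, where $P\ge2$, if

$$n,\quad \ell,\quad w_i\gamma^{p/2},\quad \sigma\|g_i\|/\sqrt\gamma,\quad \|x^{\rm gt}\|/\sigma$$

are all at most $P$. Polynomial size thus excludes exponentially weak noise and exponentially sharp potentials. These quantities and $H$ do not depend on the units of the pixels or of the filter responses. We may therefore give $\sigma$ and $\gamma$ any convenient values in the proofs.

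### B. Image Recovery via Majorization-Minimization

With a proximal parameter $\alpha>0$, the iteration of [1] is

$$x^{k+1}=(S^k+\alpha I)^{-1}(A^{\mathsf T}y+\alpha x^k)=x^k-(S^k+\alpha I)^{-1}\nabla F(x^k), \tag{2}$$

where

$$S^k=A^{\mathsf T}A+p\sigma^2\sum_i w_i\big((g_i^{\mathsf T}x^k)^2+\gamma\big)^{p/2-1}g_ig_i^{\mathsf T}.$$

We assume that the linear systems are solved exactly. By concavity of $s\mapsto(s+\gamma)^{p/2}$, the point $x^{k+1}$ minimizes a quadratic with Hessian $S^k+\alpha I$ that majorizes $F$ and touches it at $x^k$. Consequently,

$$F(x^k)-F(x^{k+1})\ge\frac{\|\nabla F(x^k)\|^2}{2\|S^k+\alpha I\|},\qquad F\le F(x^k)\ \text{ on the segment }[x^k,x^{k+1}]. \tag{3}$$

Our main result is the following. Its proof is in Appendix C.

**Theorem 1.** *Let $0<p<1$. There are constants $C,B_0$, depending only on $p$, with the following property. Take integers $n\ge4$ and $B\ge\max(n,B_0)$, any $A$ with $n$ columns and $\|A\|=1$, and any $\sigma,\gamma>0$. Then there are a prior and an image $x^{\rm gt}$, forming an instance of size at most $B^C$, such that with probability at least $1-17/B$ over the noise the following holds for every $\alpha>0$ and every $x^0$ with $\|x^0-x^{\rm gt}\|\le B\sigma$. These starting points include $A^{\mathsf T}y$.*

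1. *The iterates converge to a strict local minimizer $x^*$, and $0<\lambda_{\min}(H(x^*))\le B^{-n}$. The Jacobian of the iteration map at $x^*$ has spectral radius at least $1-B^{-n}$.*
2. *For every $k\le B^n$, no stationary point of $\mathcal J$ lies within distance $B\sigma$ of $x^k$.*
3. *The linear system of the backward pass satisfies $\|H(x^*)^{-1}(x^*-x^{\rm gt})\|\ge B^n\|x^*-x^{\rm gt}\|$. If $A=I$ and all weights are multiplied by $e^\beta$, then the implicit derivative of $\log\|x^*-x^{\rm gt}\|$ at $\beta=0$ is at least $B^n$.*

The instance is fixed before the noise is drawn. The loss in item 3 is an increasing affine function of the negative PSNR used for training in [1]. Item 1 shows that the slow rate belongs to the iteration itself, so a sharper analysis cannot remove it. For fixed $\alpha$, (3) still makes the gradient polynomially small in polynomially many steps. By item 2, a stopping test on the residual can therefore be passed long before a stationary point is near.

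The next result shows that Theorem 1 cannot be substantially strengthened when the noise reaches every direction. Its proof, in Appendix D, is a covering argument of the kind introduced by Yomdin [9].

**Proposition 2.** *Let $0<p\le1$. Consider an instance of size at most $P$ with $A^{\mathsf T}A\succeq P^{-2}I$. With probability at least $1-2/P$ over the noise:*

1. *At every stationary point, all eigenvalues of $H$ have modulus at least $P^{-21n}$.*
2. *For every $\alpha>0$ and every $x^0$ with $\|x^0-x^{\rm gt}\|\le P\sigma$, some iterate with $k\le(1+\alpha)P^{120n}$ lies within distance $\sigma$ of a stationary point.*

Fix $p<1$ and $\alpha$, let $P\ge\max(n,B_0)^{2C}$, and take $B=\lfloor P^{1/C}\rfloor$. For the operators and starting points of Proposition 2, the worst-case median number of iterations needed to come within $\sigma$ of a stationary point is then $P^{\Theta(n)}$. For $p=1$ the same operators give $H\succeq P^{-2}I$ everywhere, so the restriction to $p<1$ is necessary.

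## III. Constructing a Prior That Cancels the Noise

We make one coordinate $u$ almost flat, with curvature $\mu=B^{-n-6}$. Left alone, a noise component $\xi_u$ would push $u$ to $\xi_u/\mu$, far outside the flat region. But the direction in which $u$ drifts reveals the sign of the force on it, however small that force is. We let $u$ drift into switches that change the force in known steps until its sign reverses. The steps are then refined by a factor $B$, and the process repeats. Noise on the switches changes slightly where they fire, but not the steps that they apply.

From now on $p<1$ is fixed and $B\ge n$ is large. "Polynomial" means at most $B^{C}$, where $C$ depends only on $p$ and may change from line to line.

### A. Signed Potentials From Positive Weights

Put $\phi(t)=(1+t^2)^{p/2}/p$ and $\omega(t)=(1+t^2)^{p/2-1}$. Then $\phi'(t)=t\,\omega(t)$, $|\phi'|\le1$, $|\phi''|\le1$ and $|\phi'''|\le3$.

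A *ridge sum* is an expression $\sum_i c_i\phi(g_i^{\mathsf T}v)$. It is *positive* if all $c_i\ge0$. Its *complexity* is the maximum of the number of terms, the $|c_i|$ and the $\|g_i\|$. Its *weight matrix* is $\sum_i c_i\,\omega(g_i^{\mathsf T}v)g_ig_i^{\mathsf T}$, which is its contribution to $S^k$ when $\gamma=1$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $L\ge2$ and $0<\epsilon\le1/2$. There are ridge sums $Z(t,r)$, $Q(t)$ and $\Psi(t)$ of complexity at most $(L\log(e/\epsilon))^C$, with $Z(t,r)-\phi(t)$ a positive ridge sum, such that for $|t|\le L$ and $1/2\le r\le2$:*

1. $|\partial_tZ(t,r)|\le\epsilon$.
2. $|Q'(t)-t|\le\epsilon$.
3. $|\Psi'(t)|\le1+\epsilon$, *and* $|\Psi'(t)-\operatorname{sign}t|\le\epsilon$ *if* $|t|\ge1/L$.

Thus $Z-\phi$ imitates $-\phi$ up to a function of $r$ alone. It does so for a whole interval of $r$, which matters because $r$ will be a noisy coordinate of the image.

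### B. An Idealized Recurrent System

Let $m=n-2$ and $z=(u,b_1,\dots,b_m)$. We call the $b_j$ *registers*. Set

$$U=B^3,\quad \kappa=B^{-4},\quad \delta=B^{-5},\quad a_j=B^{-5-j},\quad \mu=a_m/U,\quad D=\operatorname{diag}(\mu,1,\dots,1).$$

For $1\le j\le m$ let $\theta_j=(-1)^{m-j}$. Let $o_j=2B(m-j)$ if $\theta_j=1$, and $o_j=U+2B(m-j)$ otherwise. *Zone* $j$ is the set $\theta_j\{o_j+1,\dots,o_j+2B\}$. The zones alternate between the two sides of the origin, and on each side later zones are closer to it.

An *instruction* $s$ is a triple $(\theta_s,t_s,d_s)$ consisting of a direction, a threshold and an increment. Register $j$ owns the following ordered list:

- first the *arming* instructions $(\theta_q,\ \theta_q(o_q+j),\ 0)$ for $q=1,\dots,j-1$;
- then the *counting* instructions $(\theta_j,\ \theta_j(o_j+B+q),\ -\theta_ja_j)$ for $q=1,\dots,B$.

Each list has at most $2B$ entries. All thresholds are distinct nonzero integers of modulus at most $2U-1$.

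To the instruction $s$ of rank $i=0,1,\dots$ in list $j$ we attach two affine forms,

$$l_s(z)=b_j-2i+\theta_s\kappa(u-t_s),\qquad l_s'(z)=b_j-2i-\tfrac12-(\theta_s\kappa-d_s)u. \tag{4}$$

Given $\rho_0\in\mathbb R$, an *admissible force* at $z$ is any vector

$$f=\rho_0e_u-Dz+\sum_s\big(\chi_s\nabla l_s+\chi_s'\nabla l_s'\big). \tag{5}$$

Here $e_u$ is the first unit vector. Each activation $\chi_s,\chi_s'$ lies in $[0,1]$, equals $0$ if its form is at most $-\delta$ at $z$, and equals $1$ if its form is at least $\delta$. An instruction with both activations equal to $1$ adds $2$ to the force on its register and $d_s$ to the force on $u$.

We call $\rho_0$ *good* if

$$0<\theta_1\rho_0<a_0,\qquad \operatorname{dist}(\rho_0,a_j\mathbb Z)\ge4a_j/B\quad\text{for }j=m-1,m. \tag{6}$$

The following lemma is proved in Appendix B.

**Lemma 2.** *Let $\rho_0$ be good. There is a point $\bar z=(\bar u,\bar b)$, with $-U<\bar u\le-4B^2$ and $0\le\bar b_j\le4B$, at which the force vanishes and all forms (4) have modulus at least $\kappa$. Moreover, let $0<h\le\delta$, $z^0=0$ and $z^{k+1}=z^k+hf^k$, with $f^k$ admissible at $z^k$. Then:*

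1. *$\|z^k\|_\infty\le2U$ for all $k$, and $\sum_k\|z^{k+1}-z^k\|\le B^{10}$.*
2. *$\|z^k-\bar z\|\le\delta$ whenever $kh\ge\mu^{-2}$.*
3. *For $k\le1/(2\mu)$, every admissible force at every point within distance $\delta$ of $z^k$ has norm at least $\mu$.*

### C. Implementation as an Image Prior

Take $\gamma=1$, $\sigma=B^{-8}$ and $\epsilon=e^{-B^2}$. Choose an orthonormal basis in which $A^{\mathsf T}A=\operatorname{diag}(\Sigma,1)$, with $\Sigma$ diagonal and $0\preceq\Sigma\preceq I$. Write

$$x=(z,Yr),\qquad x^{\rm gt}=(0,Y),\qquad A^{\mathsf T}\mathbf n=(\xi,\xi_r),$$

where the brightness $Y$ will be chosen last. Any positive ridge sum $R(z,r)$ defines a prior with weights $c_i/(p\sigma^2)$, for which

$$F=\tfrac12z^{\mathsf T}\Sigma z-\xi^{\mathsf T}z+\tfrac12(Yr-Y-\xi_r)^2+R(z,r)+\text{const}. \tag{7}$$

*The offset.* We set $\rho_0=c_0+\xi_u$ for a constant $c_0$. If $\theta_1c_0$ were uniform on $[a_0/2,\,a_0/2+a_1]$, each distance condition in (6) would fail with probability $8/B$, whatever the value of $\xi_u$. By averaging, we can fix $c_0$ in this range so that both hold with probability at least $1-16/B$ over the noise.

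*The forces.* Let $l_s(z,r)$ and $l_s'(z,r)$ be the forms (4) with their constant terms multiplied by $r$. These constant terms have modulus at most $5B$. Apply Lemma 1 with $L=B^6$, and put

$$\Theta(t,r)=\tfrac12\big(\Psi(t)+\Psi(t+Lr/2)\big).$$

For $|t|\le L/4$ and $|r-1|\le1/4$, the derivative $\partial_t\Theta$ is within $\epsilon$ of $[0,1]$. It is within $\epsilon$ of $0$ if $t\le-1/L$, and of $1$ if $t\ge1/L$. Define

$$R_0=\sum_i(D_{ii}-\Sigma_{ii})Q(z_i)-c_0\Psi(u+Lr/2)-\sum_s\big[\Theta(l_s(z,r),r)+\Theta(l_s'(z,r),r)\big].$$

*The signs.* Take $Z$ from Lemma 1, now with a polynomial range that bounds every argument of $\phi$ in $R_0$ for $\|z\|_\infty\le3U$ and $|r-1|\le1/4$. Replace each negative term $-c\,\phi(l)$ of $R_0$ by $c\,(Z(l,r)-\phi(l))$. The result is a positive ridge sum $R_1$ of polynomial complexity. Its weight matrix has norm at most a polynomial $K_1$.

*The metric.* We now add terms that exert almost no force on $z$ but dominate the weight matrix. Let $\eta=B^{-17}$, and let $w(t,r)$ be the $tt$ entry of the weight matrix of $Z$. It has a polynomial Lipschitz constant, and $w(0,1)\ge1$. So there are a polynomial $\Gamma\ge3U$ and an inverse polynomial $r_0\le B^{-7}$ such that

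$$|w(t,r)/w(0,1)-1|\le\eta/2\qquad\text{for }|t|\le3U/\Gamma,\ |r-1|\le r_0.$$

With $\Lambda=2(K_1+1)/\eta$, our prior is

$$R=R_1+\frac{\Lambda\Gamma^2}{w(0,1)}\sum_iZ(z_i/\Gamma,r).$$

Let $W$ be its weight matrix in the variables $(z,r)$, and let $\Omega=\{\|z\|_\infty\le3U,\ |r-1|\le r_0\}$. By construction,

$$\|\Sigma+W_{zz}-\Lambda I\|\le\eta\Lambda\quad\text{on }\Omega. \tag{8}$$

Next suppose that $(z,r)\in\Omega$ and $\|z-\hat z\|\le\delta/4$. The values of any form at $(z,r)$ and at $\hat z$ differ by at most $\delta/2+5Br_0\le\delta-1/L$. Hence there is an admissible force $f$ at $\hat z$ such that

$$\big\|\nabla_zF(z,r)+f-D(z-\hat z-\xi')\big\|\le\epsilon':=B^C\epsilon, \tag{9}$$

where $\xi'=\xi-\xi_ue_u$. Here we used $D\xi'=\xi'$.

Finally, let $K\ge1$ be a polynomial that bounds $R$ on $\Omega$, and that bounds $\|W\|$ and the first three derivatives of $R$ everywhere. None of these quantities depends on $Y$. Set $Y=KB^{20}/r_0$. The resulting instance has polynomial size.

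## IV. Conclusions

For $p<1$, the local guarantee of [1] cannot be upgraded to a polynomial bound for all priors of the form (1), even if the bound is only required for typical noise and for starting points near the true image. For well-conditioned injective operators the correct worst-case order is $P^{\Theta(n)}$.

The example is deliberately engineered. Its weights rely on exponentially accurate cancellations, and we do not claim that training produces them. Its filters have at most three nonzero entries when $A=I$, but they do not form a translation-invariant bank. We leave open whether one fixed bank of small convolution kernels can behave in this way on images of every size, and what happens if the weights are also randomly perturbed.

## Appendix A: Proof of Lemma 1

### A. Two Integral Identities

Let $\nu$ be the probability measure on $(-1,1)$ with density proportional to $(1-\tau^2)^{-(1+p)/2}$. It exists because $p<1$. Write $\bar\tau=\sqrt{1-\tau^2}$ and $\varrho=4Lr$, and define

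$$\begin{aligned}
h_1(\tau)&=(t-\tau\varrho)\big((t-\tau\varrho)^2+\bar\tau^2\big)^{p/2-1}&&=\partial_t\big[\bar\tau^{p}\phi\big((t-\tau\varrho)/\bar\tau\big)\big],\\
h_2(\tau)&=t\,(\tau^2t^2+1)^{p/2-1}&&=\partial_t\big[\tau^{-2}\phi(\tau t)\big],\\
h_3(\tau)&=t\,(\tau^2t^2+\bar\tau^2)^{p/2-1}&&=\partial_t\big[\tau^{-2}\bar\tau^{p}\phi(\tau t/\bar\tau)\big].
\end{aligned}$$

The last two right-hand sides require $\tau\ne0$. We claim that

$$\int h_1\,d\nu=0,\qquad \int h_3\,d\nu=\operatorname{sign}t. \tag{10}$$

Substituting $\tau=\tanh v$ turns the first integral into a multiple of $\int_{\mathbb R}\phi'(t\cosh v-\varrho\sinh v)\,dv$. Since $|t|<\varrho$, the argument equals $-\sqrt{\varrho^2-t^2}\,\sinh(v-v_0)$ for some $v_0$. The integrand is integrable and odd about $v_0$, so the integral vanishes. This identity is an analogue of Newton's theorem that an ellipsoidal shell exerts no force in its interior.

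For $t>0$, substituting $v=t\tau/\bar\tau$ turns the second integral into a fixed multiple of $\int_{\mathbb R}\omega(v)\,dv$. It is therefore independent of $t$, and at $t=1$ we have $h_3\equiv1$. Oddness in $t$ completes the proof of (10).

### B. Discretization

Let $\nu_N$ be the $N$-point Gauss rule for $\nu$, with nodes $\tau_j$ and weights $\pi_j$. We use these standard facts [17]:

- The weights are positive and the nodes are symmetric about $0$.
- The rule is exact up to degree $2N-1$.
- For a smooth function, the integral minus the rule is a positive multiple of a value of the $2N$-th derivative. In particular, the rule never overestimates an even moment.

Let $\psi_j$ be the Lagrange polynomial of the node $\tau_j$, and let $M_j=\max_{[-1,1]}|\psi_j|\ge1$. Markov's inequality gives $|\psi_j'|\le N^2M_j$, so $|\psi_j|\ge M_j/2$ on an interval of length $1/(2N^2)$. The density of $\nu$ is bounded below. Hence, for a constant $c>0$ depending only on $p$,

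$$2\ge\pi_j(1\pm\tau_j)=\int\psi_j^2(1\pm\tau)\,d\nu\ge cN^{-4}M_j^2.$$

In particular $M_j\le CN^2$. If $\tau_j\ne0$, then also $1=\psi_j(\tau_j)-\psi_j(-\tau_j)\le2|\tau_j|N^2M_j$. After decreasing $c$, we obtain

$$\pi_j\ge cN^{-4},\qquad 1-|\tau_j|\ge cN^{-4},\qquad |\tau_j|\ge cN^{-4}\ \text{ unless }\tau_j=0. \tag{11}$$

Put $M=100L^2$. Each $h_i$ has the form $l\,q^{p/2-1}$, where $l$ is affine in $\tau$, $q$ is quadratic in $\tau$, and $|l|\le M$ and $1/M\le q\le M$ on $[-1,1]$. For $h_3$ this requires $|t|\ge1/L$. For $h_1$ the lower bound on $q$ holds because either $|\tau|\le3/4$ or $|t-\tau\varrho|\ge L/2$.

We have the binomial expansion

$$q^{p/2-1}=M^{p/2-1}\sum_{k\ge0}\gamma_k(1-q/M)^k,\qquad 0<\gamma_k\le1.$$

After multiplication by $l$, the terms with $k<N$ are integrated exactly. The quadrature error is therefore at most $2M^3e^{-N/M^2}$. Choose an even $N\le(L\log(e/\epsilon))^C$ for which this is at most $\tfrac12c(N+1)^{-4}\epsilon$. Let $\pi_0$ be the weight of the node $0$ in $\nu_{N+1}$, and set

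$$\begin{aligned}
Z&=\pi_0^{-1}\int\bar\tau^p\phi\big((t-4L\tau r)/\bar\tau\big)\,d\nu_{N+1},\\
Q&=\pi_0^{-1}\int_{\tau\ne0}\tau^{-2}\phi(\tau t)\,d(\nu_N-\nu_{N+1}),\\
\Psi&=\int\tau^{-2}\bar\tau^p\phi(\tau t/\bar\tau)\,d\nu_N.
\end{aligned}$$

By (11), these ridge sums have the stated complexity. The term of $Z$ at $\tau=0$ is $\phi(t)$, and its other terms are positive. Item 1 follows from (10).

For item 2, note that $h_2(0)=t$. Hence $Q'(t)-t=\pi_0^{-1}\int h_2\,d(\nu_N-\nu_{N+1})$, which has modulus at most $\epsilon$.

Item 3 follows from (10) when $|t|\ge1/L$. For $0<|t|\le1$ we have $h_3=t\sum_k\gamma_k(1-t^2)^k\tau^{2k}$. Since the rule does not overestimate even moments, $|\Psi'(t)|\le|\int h_3\,d\nu|=1$. Finally, $\Psi'(0)=0$. ∎

## Appendix B: Proof of Lemma 2

### A. The Order of the Instructions

We first describe a discrete run. Its state consists of a position $t$, a residual $\rho$, and the number $i_j$ of executed instructions in each list. Initially $t=0$, $\rho=\rho_0$ and $i_j=0$. The instruction of rank $i_j$ in list $j$, if there is one, is *pending*.

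A *move* selects the pending instruction $s$ of direction $\operatorname{sign}\rho$ whose threshold is nearest to $t$. It sets $t=t_s$, adds $d_s$ to $\rho$, and advances the list of $s$. Every state satisfies

$$\theta_s(t_s-t)\ge1\quad\text{for all pending }s. \tag{12}$$

This holds initially. It persists for the other lists because the nearest threshold is selected. It holds for the successor of $s$ because that threshold is either one unit further out or on the opposite side of the origin.

The run consists of stages $j=1,\dots,m$. We claim that at the start of stage $j$:

- $0<\theta_j\rho<a_{j-1}$;
- the pending instructions of lists $j,\dots,m$ lie in zone $j$;
- any pending instruction of a list $q<j$ lies in zone $q$.

This is true for $j=1$. Assume it for $j$. Earlier zones on the same side are further out than zone $j$. The run therefore executes the arming instructions in zone $j$ and then the counting instructions of list $j$. The stage ends when $\rho$ changes sign, which takes at most $B$ counting instructions because $Ba_j=a_{j-1}$. By (6), $\rho$ is never zero. At the end of the stage $0<-\theta_j\rho<a_j$, which gives the claim for $j+1$. We stop after stage $m$, having made at most $2B^2$ moves.

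Every residual lies in $\rho_0+a_m\mathbb Z$, so $4B^2\mu\le|\rho|\le a_0$. For a move from $t$ to $t_s$ with residual $\rho$, we also have

$$\mu|u|\le|\rho|/2\quad\text{for all }u\text{ within distance 1 of the segment from }t\text{ to }t_s. \tag{13}$$

Indeed, up to and including the first move of stage $m$, the residual lies in $\rho_0+a_{m-1}\mathbb Z$. There $|\rho|\ge4a_m$ and $\mu|u|\le2\mu U=2a_m$. In the remaining moves $|u|\le2B+1$.

In the final state put $\bar u=\rho/\mu$ and $\bar b_j=2i_j$. Then $-U<\bar u\le-4B^2$ and $0<t\le2B$. All negative thresholds lie below $-U-1$, so (12) also holds with $t$ replaced by any point of $[\bar u,t]$. The stated properties of $\bar z$ follow.

### B. The Trajectory Follows the Run

For $|u|\le2U+1$, the terms $\kappa(u-t_s)$ and $(\theta_s\kappa-d_s)u$ in (4) have modulus at most $1/20$. Suppose that $2i_j-\frac14\le b_j\le2i_j+\delta$, and that the pending instruction of list $j$, if any, satisfies $\theta_s(t_s-u)\ge\frac12$. Then the activations of all executed instructions of that list equal $1$, and all its other activations equal $0$. We call such a register *frozen*. The force on it is $2i_j-b_j$.

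Say that $z$ is *at rest* in a state if $|u-t|\le\frac14$ and $2i_j-\delta\le b_j\le2i_j$ for all $j$. The point $z^0$ is at rest in the initial state. We show that the trajectory passes from rest in one state to rest in the next. Time is measured by $kh$.

Let $s$ be the instruction selected by the move. By symmetry we may assume that $\rho>0$. As long as $u\in\mathcal I=[t-\frac12,t_s+\frac12]$, all other registers are frozen and increase within their rest intervals. Write $b=b_j-2i_j$ for the register that owns $s$, and $\chi,\chi'$ for the activations of $s$. Then

$$f_u=\rho-\mu u+\kappa\chi-(\kappa-d_s)\chi',\qquad f_b=\chi+\chi'-b. \tag{14}$$

This is valid if $u\in\mathcal I$ and $-\frac14\le b\le1$. By (12) for the next state, it is also valid if $|u-t_s|\le\frac12$ and $-\frac14\le b\le2+\delta$.

*Drift.* This phase lasts until the first step at which $l_s\ge\delta$. Inductively, $b\ge-\delta$ and $u\ge t-\frac14$. The inequality $l_s<\delta$ then gives $u<t_s+2/B$ and $b\le\frac18$. Hence $\chi'=0$, and (13) yields

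$$f_u\ge\rho/2+\kappa\chi.$$

So $u$ increases, and the phase ends with $u\le t_s+\frac18$ and $b\le\frac14$. At its end we also have $u>t_s-1/B$. Otherwise induction would give $b\le0$, $l_s\le-\delta$ and $\chi=0$ throughout, and the phase could not have ended.

Since $u$ advances by at most $4U$, the phase takes time at most $8U/\rho\le2B/\mu$, and $h\sum\chi\le4U/\kappa=4B^7$. From $|b^{k+1}|\le(1-h)|b^k|+h\chi$, the variation of $b$ is at most $\delta+8B^7$.

*Switching.* This phase consists of the next $\lceil\sqrt B/h\rceil$ steps. By (14), $|f_u|\le5\kappa$, so $|u-t_s|\le\frac14$ throughout. Also $b$ stays in $[-\delta,2]$.

The inequality $l_s\ge\delta$ persists. If $b\le\frac12$, then $l_s$ increases by $h(f_b+\kappa f_u)>0$. If $b>\frac12$, then $b$ remains above $\frac12$. Thus $\chi=1$ throughout.

From time $2$ of this phase onwards, $b\ge1-(1+\delta)e^{-2}>\frac34$, so $\chi'=1$. Each further step multiplies $2-b$ by $1-h$. The phase therefore ends with $2-\delta\le b\le2$, at rest in the next state.

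One move thus has length at most $9B^7$, and all moves together take time at most $5B^3/\mu$.

*Relaxation.* After the last move, all registers are frozen for $\bar u-\frac12\le u\le t+\frac12$. Hence

$$z^{k+1}-\bar z=(I-hD)(z^k-\bar z)$$

from then on. This adds length at most $2U$, and the distance to $\bar z$ decays at rate at least $\mu$. Items 1 and 2 follow.

### C. The Force Near the Trajectory

Consider a point within distance $\delta$ of an iterate that belongs to a move. The margins above show that (14) is valid at this point. There are three cases.

- If $b\le\frac14$, then $\chi'=0$ and $f_u\ge\rho/2\ge\mu$. This covers the drift phase.
- If $\frac14<b<\frac34$, then $\chi=1$ and $f_b\ge\frac14$.
- If $b\ge\frac34$, then $f_u=\rho+d_s-\mu u$, and $|f_u|\ge|\rho+d_s|/2\ge\mu$. Here we use (13) for the next move, or $|u|\le2B+1$ if the move is the last.

During relaxation, for $k\le1/(2\mu)$, we have $u^k-\bar u\ge(1-h\mu)^k|\bar u|\ge2$. At points within distance $\delta$ this gives $|f_u|=\mu|u-\bar u|\ge\mu$. This proves item 3. ∎

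## Appendix C: Proof of Theorem 1

We use the instance of Section III-C. Let $\Pi$ be the orthogonal projector onto the range of $A$. Since $\mathbb E\|\Pi\mathbf n\|^2\le n\sigma^2$, we have $\|\Pi\mathbf n\|\le B\sigma=B^{-7}$ with probability at least $1-1/B$. This implies $\|A^{\mathsf T}\mathbf n\|\le B^{-7}$ and the first condition in (6). It also shows that $A^{\mathsf T}y=x^{\rm gt}+A^{\mathsf T}\mathbf n$ is an allowed start.

With probability at least $1-17/B$, this bound holds and $\rho_0$ is good. We work on that event.

Put $h=1/(\Lambda+\alpha)\le\delta$ and $T=e^{B^2/4}$. Because $\mu\ge B^{-B-6}$, the quantities $1/T$, $T\epsilon'$ and $B^C\sqrt\epsilon$ are smaller than any fixed power of $\mu$ once $B$ is large.

### A. IRLS Tracks the Idealized System

Write $\Delta$ for the forward difference in $k$. In the variables $(z,r)$, the iteration (2) reads

$$\Big[\operatorname{diag}\big(\Sigma+\alpha I,\ (1+\alpha)Y^2\big)+W\Big]\binom{\Delta z^k}{\Delta r^k}=-\binom{\nabla_zF}{\partial_rF}, \tag{15}$$

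with $W$ and the derivatives evaluated at $(z^k,r^k)$. Let $V_k=\sum_{i<k}\|\Delta z^i\|$.

We first control $r$. Put $G^k=\partial_rF(z^k,r^k)$ and $\zeta_k=\|\Delta z^k\|+|\Delta r^k|$. By (15) and (7),

$$|(1+\alpha)Y^2\Delta r^k+G^k|\le K\zeta_k,\qquad |G^{k+1}-G^k-Y^2\Delta r^k|\le K\zeta_k.$$

These give

$$Y^2|\Delta r^k|\le\frac{|G^k|}{1+\alpha}+K\zeta_k,\qquad |G^{k+1}|\le\frac{\alpha|G^k|}{1+\alpha}+2K\zeta_k.$$

We add the two inequalities and sum over the steps. Using $|G^0|\le Y$ and $Y\ge6K$, we obtain

$$\sum_{i<k}|\Delta r^i|\le\frac2Y(1+V_k). \tag{16}$$

We now construct an idealized trajectory $\hat z^k$, with $\hat z^0=0$, such that $q^k=z^k-\hat z^k-\xi'$ satisfies

$$\|q^k\|\le6B^{-7},\qquad |r^k-1|\le r_0/2\qquad\text{whenever }kh\le T. \tag{17}$$

This holds at $k=0$, where $\|q^0\|\le2B^{-7}$. Lemma 2 applies to finite trajectories, since they can always be continued.

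Suppose that (17) holds at all indices $i<k$. Then $(z^i,r^i)\in\Omega$ and $\|z^i-\hat z^i\|\le\delta/4$. So (9) supplies an admissible force $f^i$ at $\hat z^i$, and we set $\hat z^{i+1}=\hat z^i+hf^i$. By (8), (9) and (15),

$$q^{i+1}=(I-hD)q^i+e^i,\qquad \|e^i\|\le\eta\|\Delta z^i\|+K|\Delta r^i|+h\epsilon'.$$

With (16), this shows that $E_k=\sum_{i<k}\|e^i\|$ is at most $2\eta(1+V_k)$.

In each coordinate $j$ we have $hD_{jj}|q_j^i|\le|q_j^i|-|q_j^{i+1}|+|e_j^i|$. Hence the total variation of $q$ up to step $k$ is at most $\sqrt n\,(\|q^0\|+2E_k)$. Item 1 of Lemma 2 now gives

$$V_k\le B^{10}+1+4B\eta(1+V_k).$$

Therefore $1+V_k\le2B^{10}$ and $E_k\le4B^{-7}$. It follows that $\|q^k\|\le\|q^0\|+E_k\le6B^{-7}$. By (16), $|r^k-1|\le(1+4B^{10})/Y\le r_0/2$. This proves (17).

### B. Distance From the Stationary Points

Let $k\le B^n$, so that $k\le1/(2\mu)$ and $kh\le T$. Let $x=(z,Yr)$ be within distance $B\sigma$ of $x^k$. Then $(z,r)\in\Omega$, and the point $\hat z=z-\xi'$ is within $7B^{-7}\le\delta$ of $\hat z^k$. By (9) and item 3 of Lemma 2,

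$$\|\nabla F(x)\|\ge\mu-\epsilon'>0.$$

This proves item 2.

### C. Convergence and Convergence Rate

For $\|z-\bar z\|\le\kappa/4$, the only admissible force is $-D(z-\bar z)$. On that part of $\Omega$, (9) with $\hat z=z$ gives

$$\|\nabla_zF-D(z-\bar z-\xi')\|\le\epsilon'.$$

Take difference quotients with step $\sqrt\epsilon$ and use the bound on third derivatives. In the original variables $x$, we find

$$\big\|H-\operatorname{diag}(D,\ 1+Y^{-2}\partial_r^2R)\big\|\le B^C\sqrt\epsilon \tag{18}$$

whenever $\|z-\bar z\|\le\kappa/5$ and $|r-1|\le3r_0/4$. Since $|Y^{-2}\partial_r^2R|\le K/Y^2$, this yields $\mu/2\le\lambda_{\min}(H)\le H_{uu}\le2\mu$ in that region.

We have $F(x^0)-\inf F\le\frac12\|A(x^0-x^{\rm gt})-\Pi\mathbf n\|^2+K\le1+K$, and $\|S^k+\alpha I\|\le(1+K)/h$. At least $T/(3h)$ indices satisfy $T/2\le kh\le T$. By (3), one of them has

$$\|\nabla F(x^k)\|^2\le6(1+K)^2/T\le(\mu\delta/8)^2.$$

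At this index $\|z^k-\bar z\|\le2\delta$, by (17) and item 2 of Lemma 2. The ball of radius $\delta$ about $x^k$ therefore lies in the region of (18). On its boundary,

$$F\ge F(x^k)-\mu\delta^2/8+\mu\delta^2/4>F(x^k).$$

By the segment property in (3), the later iterates never leave the ball. This is the capture property of majorization-minimization [16]. Their gradients tend to zero by (3), and $F$ is strongly convex on the ball. Hence they converge to its unique minimizer $x^*$, which is interior, and

$$0<\lambda_{\min}(H(x^*))\le2\mu\le B^{-n}.$$

The Jacobian of (2) at $x^*$ is $I-(S^*+\alpha I)^{-1}H(x^*)$. By (8), $S^*_{uu}\ge1$. The Rayleigh quotient at $e_u$ then shows that the Jacobian has an eigenvalue of at least $1-2\mu$. This proves item 1.

### D. The Backward Pass

Put $v=x^*-x^{\rm gt}$. Its first coordinate satisfies $|u^*|\ge4B^2-1$, and its register part has norm at most $5B^{3/2}$. By stationarity, its last coordinate is $\xi_r-\partial_rR/Y$, which has modulus at most $1$. Hence $|u^*|\ge\|v\|/2$.

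The inverse of $H(x^*)$ differs from the inverse of the diagonal matrix in (18) by at most $B^C\mu^{-2}\sqrt\epsilon$. Therefore

$$\|H(x^*)^{-1}v\|\ge\|v\|/(3\mu)\ge B^n\|v\|.$$

Now let $A=I$. Differentiating $x^*-y+e^\beta\nabla_xR=0$ at $\beta=0$ gives $\partial_\beta x^*=H(x^*)^{-1}(v-\mathbf n)$. Since $v_i(v_i-\mathbf n_i)\ge-\mathbf n_i^2/4$ in every coordinate,

$$\partial_\beta\log\|v\|=\frac{v^{\mathsf T}H(x^*)^{-1}(v-\mathbf n)}{\|v\|^2}\ge\frac{u^*(u^*-\xi_u)/\mu-1}{\|v\|^2}\ge\frac1{8\mu}\ge B^n.$$

This proves item 3. ∎

## Appendix D: Proof of Proposition 2

Take $\sigma=\gamma=1$, let $R$ be the regularizer, and put $K=P^7$ and $t=P^{-21n}$. Then $\|\nabla R\|\le P^3$. The norms of $H$ and $S^k$ and the Lipschitz constant of $H$ are at most $K$. With $\xi=A^{\mathsf T}\mathbf n$,

$$\nabla F(x)=A^{\mathsf T}A(x-x^{\rm gt})+\nabla R(x)-\xi.$$

The density of $\xi$ is at most $P^n$. With probability at least $1-1/P$ we have $\|\Pi\mathbf n\|\le P$, where $\Pi$ projects onto the range of $A$. On that event, every $x$ with $\|\nabla F(x)\|\le1$ lies in the ball of radius $K$ about $x^{\rm gt}$.

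Cover this ball by at most $(5K/t)^n$ sets of diameter at most $t$. Call a set *bad* if it contains a point $\bar x$ at which $H$ has an eigenvalue of modulus at most $t$. This notion does not depend on the noise.

Suppose that $\|\nabla F\|\le t^2$ somewhere in a given bad set. By Taylor's theorem, $\xi$ then lies within $Kt^2$ of a fixed translate of the ellipsoid $\{H(\bar x)v:\|v\|\le t\}$. It therefore lies in a fixed box of volume at most $(4K)^nt^{n+1}$. The probability that this happens for some bad set is at most

$$(20K^2P)^nt\le P^{20n}t\le1/P.$$

Thus, with probability at least $1-2/P$,

$$\|\nabla F(x)\|\le t^2\quad\Longrightarrow\quad\|H(x)^{-1}\|\le1/t.$$

This proves item 1.

Suppose now that $\|\nabla F(x)\|\le t^2/(4K)$. The map $v\mapsto v-H(x)^{-1}\nabla F(v)$ is $\frac12$-Lipschitz on the ball of radius $t/(2K)$ about $x$, and it moves the center by at most $t/(4K)$. It therefore has a fixed point, which is a stationary point within distance $1$ of $x$.

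Finally, $F(x^0)-\inf F\le2P^2+P^2(1+2P^2)\le K$. By (3), the gradient norm falls to $t^2/(4K)$ within

$$32(K+\alpha)K^3t^{-4}\le(1+\alpha)P^{120n}$$

steps. This proves item 2. ∎
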